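\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[margin=1.5in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tZ}{\widetilde{Z}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Thompson Sampling Is 4-Competitive\\ under Unrestricted Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much a bandit algorithm designed for delayed feedback can gain over
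Thompson sampling. In a Bayesian bandit with independent arms, we prove that
Thompson sampling makes at most four times as many suboptimal pulls, in
expectation, as the optimal policy that knows the delays and the horizon. This
holds for every prior on each arm, reward model, number of arms and horizon. It
covers arbitrary arm-dependent delay distributions and queue-based delays, and
also reward-dependent delays if the posterior accounts for censoring. The best
constant is 2 for two arms and at least 3 in general. We also prove that the
Bayesian regret of unmodified Beta-Bernoulli Thompson sampling with $K$ arms is
within a factor $O(K)$ of optimal, uniformly over horizons and
reward-independent delays, and that this order is sharp.
\end{abstract}

\section{Introduction}

Adaptive experiments rarely get their results on time. A trial enrolls new
patients before earlier ones have responded, and an advertiser shows many ads
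while waiting to learn whether the first led to a sale. The optimal policy for
such a multi-armed bandit (MAB) problem is complicated. It depends on the horizon
and on the delay distribution of each arm, and it must track the age of every
pending observation, so that even the state of one arm can take exponentially many
values \citep{gmp2010}. A large literature therefore designs tractable algorithms
for particular delay models
\citep{joulani2013,vernade2017,manegueu2020,lancewicki2021}.

A simpler course is to run Thompson sampling \citep{thompson1933} on whatever data
have arrived. \citet{chapelle2011} found that this works well, and
\citet{agrawal2012} raised the problem of explaining why. \citet{wu2022} proved
regret bounds for it under i.i.d.\ delays with arbitrary distributions. Their
experiments suggest something stronger than those bounds: Thompson sampling did at
least as well as every specialized method they tried, including methods that were
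told the delay distribution. It also did well under queue-based delays, whose
analysis they left open, along with the treatment of reward-dependent delays.

An upper bound on regret cannot rule out that, for the delays at hand, some other
algorithm does far better. In this paper we compare Thompson sampling (TS) directly
with every other policy on the same problem. Let $N_T(\pi)$ be the expected number
of \emph{mistakes}, that is, pulls of a suboptimal arm, that a policy $\pi$ makes
in $T$ rounds when the arms are drawn independently from their priors. In a trial,
this is the number of patients who receive an inferior treatment.

Our main result (Theorem~\ref{thm:multi}) is that
\[
N_T(\TS) \le 4\, N_T(\pi) \qquad \text{for every policy $\pi$ and every horizon $T$.}
\]
There is no additive term, and the constant does not depend on the number of arms,
the priors, the rewards or the delays. All we ask of the delays is that pulling an
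arm more often, or having pulled it longer ago, never yields less information
about it. This allows heavy tails, lost rewards, queues and dependence between
delays and rewards. When delays are independent of rewards, TS needs no knowledge
of them, while $\pi$ may know in advance how long the $n$-th pull of each arm will
take to report. With two arms the constant improves to 2, which is sharp
(Theorem~\ref{thm:two}). With many arms it cannot be smaller than 3, even for a
fixed delay (Proposition~\ref{prop:three}).

The method also gives a comparison of Bayesian regret $R_T$. For the
Beta-Bernoulli algorithm studied by \citet{wu2022}, with $K$ arms and
reward-independent delays, we show (Theorem~\ref{thm:bern}) that
\[
R_T(\TS) \le 33\,(K+1)\, R_T(\pi),
\]
and that a factor linear in $K$ is necessary. For a fixed number of arms, then,
this algorithm has the optimal order of Bayesian regret for all delay
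distributions and horizons at once. With Gaussian priors the factor is
$O(\log (KT))$ (Theorem~\ref{thm:gauss}). All of these guarantees average over a
prior. They complement bounds for a fixed vector of means, and do not imply them.

\subsection{Related Work}

Most work on delayed MAB problems bounds regret through a summary of the delays.
\citet{joulani2013} use the number of outstanding observations,
\citet{manegueu2020} a tail exponent, and \citet{lancewicki2021} and
\citet{wu2022} quantiles. \citet{schlisselberg2025} obtain a delay term that
matches the lower bound for fixed delays. Recent papers treat linear bandits
\citep{schlisselberg2026} and reward-dependent delays \citep{han2026} with
purpose-built algorithms. For Thompson sampling, \citet{kalkanli2021} study
asymptotic regret under batching, and \citet{zhang2025} bound Bayesian regret when
outcomes are revealed gradually. These results do not compare an algorithm with
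the optimal policy for a given prior, horizon and delay mechanism.

\citet{gmp2010} do make such a comparison. For fixed arm-dependent delays of order
$o(T/\log T)$, they use linear programming to construct a policy that earns a
constant fraction of the optimal \emph{reward}. A guarantee of that form still
permits linear regret.

The closest results concern immediate feedback. \citet{guha2014} proved that
$N_T(\TS) \le 2N_T(\pi)$ for two arms and conjectured the same for any number of
independent arms. \citet{sellke2026} recently proved the conjecture. They require
that an arm reveal information only when it is pulled. Their induction on the
Bellman equation inserts one pull into a policy and deletes a later one. Under
delays, the deletion makes subsequent decisions fall due before the observations
they rely on. Proposition~\ref{prop:three} shows that the factor 2 is in fact
false with delays.

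Our proof instead replays the competing policy on a separate, slowed-down clock
for each arm. It borrows several ideas. The symmetry between the truth and a
posterior sample is standard \citep{russo2014}. Halving the mistake probability
according to which of the two has the larger maximum is a step in
\citet{sellke2026}, who also exchange unobserved arms between the two. Simulating
one policy while waiting for the observations it needs is familiar from
\citet{joulani2013} and \citet{gmp2010}, and the latter also analyze policies one
arm at a time. Our regret bounds use garbling in the sense of
\citet{blackwell1953}.

\section{Problem Setup and Background}\label{sec:setup}

There are $K \ge 2$ arms. Arm $i$ has a hidden variable $\omega_i$, drawn from a
prior before play begins. It specifies the mean reward $\mu_i$, the reward
$r_{i,n}$ of the $n$-th pull of the arm for every $n$, and any other randomness
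attached to the arm, such as delays.

To treat many kinds of delay together, we describe feedback through the ages of
past pulls. The \emph{age vector} of arm $i$ in round $t$ is
$x_i(t) = (x_{i,1}(t), x_{i,2}(t), \ldots)$, where
\[
x_{i,n}(t) = \begin{cases}
t - s & \text{if the $n$-th pull of arm $i$ was made in round $s < t$,}\\
0 & \text{if arm $i$ was pulled fewer than $n$ times before round $t$.}
\end{cases}
\]
There are countably many age vectors. For each of them, a measurable function
$O_i(x, \omega_i)$ of $\omega_i$ specifies the total feedback received from arm
$i$. All variables take values in standard Borel spaces. Model~\ref{model} gives
the protocol. In the basic example, the $n$-th pull of arm $i$ has a delay
$l_{i,n} \in \{0,1,\ldots\} \cup \{\infty\}$, and $O_i(x,\omega_i)$ lists the
rewards and delays of the pulls with $l_{i,n} < x_n$. Section~\ref{sec:examples}
gives more examples.

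\begin{algorithm}[ht]
\SetAlgorithmName{Model}{}{}
Nature draws $\omega_1, \ldots, \omega_K$ and keeps them hidden.\\
\For{$t = 1, \ldots, T$}{
  The agent sees $O_i(x_i(t), \omega_i)$ for every $i \in [K]$.\\
  The agent pulls one arm, and all pulls made so far age by one round.
}
\caption{Bayesian multi-armed bandit with delays}
\label{model}
\end{algorithm}

A \emph{policy} chooses each arm as a measurable function of its past actions, the
feedback, and an independent random seed. It may depend on the priors, the
functions $O_i$ and the horizon. Write $\mu^* = \max_i \mu_i$ and
$\Delta_i = \mu^* - \mu_i$, and let $m_T^\pi(i)$ be the number of pulls of arm $i$
by $\pi$ in $T$ rounds. For $\varepsilon \ge 0$ define
\begin{equation}\label{eq:criteria}
N_T^{\varepsilon}(\pi) = \sum_{i=1}^K \E\big[m_T^\pi(i)\, \one\{\Delta_i > \varepsilon\}\big],
\qquad
R_T(\pi) = \sum_{i=1}^K \E\big[m_T^\pi(i)\, \Delta_i\big].
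\end{equation}
Expectations include the draw from the prior. Thus $N_T = N_T^0$ is the expected
number of mistakes, and $R_T = \int_0^\infty N_T^\varepsilon \, d\varepsilon$ is the
Bayesian regret.

\subsection{Thompson Sampling under Delay}

Let $Q_i(\,\cdot \mid x, o)$ be the conditional distribution of $\mu_i$ given
$O_i(x, \omega_i) = o$, for a fixed age vector $x$. Algorithm~\ref{algo} samples
from these distributions and pulls the arm with the largest sample. It does not
use the horizon, and it does not plan for feedback that has yet to arrive.

\begin{algorithm}[ht]
\For{$t = 1, 2, \ldots$}{
  Independently for each $i$, draw
  $\theta_i(t) \sim Q_i\big(\cdot \mid x_i(t), O_i(x_i(t), \omega_i)\big)$.\\
  Pull $a_t = \argmax_i \theta_i(t)$.
}
\caption{Thompson sampling with delayed feedback}
\label{algo}
\end{algorithm}

When delays are independent of means and rewards, $Q_i$ is the usual posterior
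given the rewards received so far. For Bernoulli rewards and a uniform prior it is
$\mathrm{Beta}(S_i+1, F_i+1)$, where $S_i$ and $F_i$ count the successes and
failures received. This is exactly the algorithm of \citet{wu2022}.

\section{Theoretical Results}\label{sec:theory}

Our bounds on mistakes use two assumptions.
\begin{itemize}
\item \textbf{Assumption 1:} The variables $\omega_1, \ldots, \omega_K$ are
independent, and almost surely a unique arm $i^*$ has the largest mean.
\item \textbf{Assumption 2:} If two age vectors satisfy $y \le x$ coordinatewise,
then $O_i(y, \omega_i)$ is a measurable function of $O_i(x, \omega_i)$.
\end{itemize}
Ages grow with time, so by Assumption 2 the current feedback determines all
earlier feedback.

Throughout, we run TS and a competing policy $\pi$ separately on the same
$\omega_1, \ldots, \omega_K$, with independent seeds. Our notation is as follows:
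\begin{align*}
&\text{actions and age vectors of TS:} && a_t, \quad x_i(t),\\
&\text{actions, age vectors and seed of $\pi$:} && b_t, \quad y_i(t), \quad \rho,\\
&\text{largest posterior sample:} && \theta^*(t) = \max\nolimits_i \theta_i(t),\\
&\text{true margin of arm $i$:} && Z_i = \mu_i - \max\nolimits_{j \ne i} \mu_j,\\
&\text{sampled margin of arm $i$:} && \tZ_i(t) = \theta_i(t) - \max\nolimits_{j \ne i} \mu_j.
\end{align*}
The sampled margin compares the sample of arm $i$ with the \emph{true} means of
the other arms. Let $\cH_t$ be the $\sigma$-field generated by
$a_1, \ldots, a_{t-1}$ and the feedback seen by TS in round $t$. These
$\sigma$-fields increase with $t$.

\begin{lemm}\label{lemm:post}
Under Assumptions 1 and 2, conditionally on $\cH_t$, the variables $\rho$,
$\omega_1, \ldots, \omega_K$, $\theta_1(t), \ldots, \theta_K(t)$ are independent,
and $\theta_i(t)$ has the same distribution as $\mu_i$. In particular,
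$(\mu, \theta(t))$ and $(\theta(t), \mu)$ have the same distribution.
\end{lemm}
\begin{proof}
The proof is in Appendix~\ref{app:post}.
\end{proof}

\subsection{Two-arm case}

With two arms a single clock suffices, and it gives the best possible constant.

\begin{theo}\label{thm:two}
Under Assumptions 1 and 2 with $K = 2$, every policy $\pi$ and horizon $T$ satisfy
$N_T(\TS) \le 2 N_T(\pi)$.
\end{theo}

The constant is sharp even without delays \citep{guha2014}. If $T = 1$ and arm 2
is best with probability $p \le 1/2$, then TS makes $2p(1-p)$ mistakes and the
optimal policy makes $p$.

To prove the theorem, we move a clock along the action sequence of $\pi$. Fix a
set $I \subseteq [K]$ of \emph{tracked} arms. Put $v(1) = 1$ and
\begin{equation}\label{eq:clock}
v(t+1) = \begin{cases}
v(t) & \text{if } b_{v(t)} \in I \text{ and } a_t \ne b_{v(t)},\\
v(t) + 1 & \text{otherwise.}
\end{cases}
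\end{equation}
Whenever $\pi$ pulls a tracked arm, the clock waits for TS to pull the same arm.
We have $v(t) \le t$, and the clock leaves each position at most once. Hence, for
any nonnegative random variables $W_1, \ldots, W_T$,
\begin{equation}\label{eq:count}
\sum_{t=1}^T W_{v(t)}\, \one\{v(t+1) > v(t)\} \le \sum_{u=1}^T W_u .
\end{equation}
The clock never runs faster than real time. So whatever $\pi$ has learned about a
tracked arm by round $v(t)$, TS has learned by round $t$. The next lemma makes
this precise.

\begin{lemm}\label{lemm:clock}
Under Assumption 2, for any $K$, any $I \subseteq [K]$ and any $t \le T$, the
action $b_{v(t)}$ is measurable with respect to
$\cG_t = \sigma\big(\cH_t, \rho, (\omega_j)_{j \notin I}\big)$.
\end{lemm}
\begin{proof}
We first show that
\begin{equation}\label{eq:ages}
y_i(v(t)) \le x_i(t) \qquad \text{for all } i \in I .
\end{equation}
Consider a nonzero coordinate $n$ of the left side. Then $\pi$ makes its $n$-th
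pull of arm $i$ in some round $u < v(t)$. Let $s < t$ be the round in which the
clock moves from $u$ to $u+1$. The clock passes a pull of arm $i$ only in a round
in which TS pulls arm $i$. So TS has pulled arm $i$ at least $n$ times by the end
of round $s$, which gives $x_{i,n}(t) \ge t - s$. Since $v(s) = u$ and the clock
gains at most one per round,
\[
y_{i,n}(v(t)) = v(t) - u \le t - s \le x_{i,n}(t).
\]

We now show by induction on $t$ that the list $(b_1, \ldots, b_{v(t)})$, including
its length, is $\cG_t$-measurable. The shorter list
$(b_1, \ldots, b_{v(t)-1})$ is $\cG_t$-measurable: it is empty if $t = 1$, and
otherwise \eqref{eq:clock} determines it from $(b_1, \ldots, b_{v(t-1)})$ and
$a_{t-1}$. It gives the age vectors $y_j(v(t))$ of all arms. For $j \notin I$, the
feedback $O_j(y_j(v(t)), \omega_j)$ can then be computed from $\omega_j$. For
$j \in I$, it can be computed from $O_j(x_j(t), \omega_j)$, by \eqref{eq:ages} and
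Assumption 2. These quantities and $\rho$ determine $b_{v(t)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Track both arms, so that the clock advances exactly when $a_t = b_{v(t)}$. Let
$p_t = \PP[i^* = 1 \mid \cH_t]$. Given $\cH_t$ and $\rho$, the arm $b_{v(t)}$ is
fixed by Lemma~\ref{lemm:clock}. By Lemma~\ref{lemm:post}, $a_t$ and $i^*$ are then
independent, and each equals 1 with probability $p_t$. Whichever arm $b_{v(t)}$ is,
\[
\PP\big[a_t = b_{v(t)} \ne i^* \,\big|\, \cH_t, \rho\big]
= p_t(1-p_t) = \tfrac12\, \PP[a_t \ne i^* \mid \cH_t].
\]
Take expectations, sum over $t$, and apply \eqref{eq:count} with
$W_u = \one\{b_u \ne i^*\}$.
\end{proof}

\subsection{Multi-arm case}

With many arms, a clock that tracks all of them can stall on an arm that TS rarely
pulls, while TS makes mistakes elsewhere. We avoid this by using $K$ clocks, each
tracking one arm.

\begin{theo}\label{thm:multi}
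Under Assumptions 1 and 2, for every $K$, every policy $\pi$ and every horizon $T$,
\[
N_T(\TS) \le 4\, N_T(\pi).
\]
\end{theo}

The following inequality is the key step, both here and in our regret bounds.

\begin{lemm}\label{lemm:compare}
Under Assumptions 1 and 2, for every policy $\pi$, arm $i$ and Borel sets
$A, B \subseteq \mathbb{R}$,
\begin{multline*}
\sum_{t=1}^T \PP\big[a_t = i,\; Z_i \in A,\; \tZ_i(t) \in B\big] \\
\le \E\big[m_T^\pi(i)\, \one\{Z_i \in A\}\big]
 + \E\big[(T - m_T^\pi(i))\, \one\{Z_i \in B\}\big].
\end{multline*}
\end{lemm}
\begin{proof}
Use the clock with $I = \{i\}$, and let $c_t = \one\{b_{v(t)} = i\}$. The clock
advances if $c_t = 0$, and also if $c_t = 1$ and $a_t = i$. By \eqref{eq:count},
\begin{equation}\label{eq:budgets}
\sum_{t=1}^T c_t\, \one\{a_t = i\} \le m_T^\pi(i),
\qquad
\sum_{t=1}^T (1 - c_t) \le T - m_T^\pi(i).
\end{equation}
Splitting according to the value of $c_t$, we have
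\begin{multline}\label{eq:split}
\one\{a_t = i,\; Z_i \in A,\; \tZ_i(t) \in B\} \\
\le c_t\, \one\{a_t = i\}\, \one\{Z_i \in A\} + (1 - c_t)\, \one\{\tZ_i(t) \in B\}.
\end{multline}
By Lemma~\ref{lemm:clock}, $c_t$ is $\cG_t$-measurable, and so is
$\max_{j \ne i} \mu_j$. By Lemma~\ref{lemm:post}, $\theta_i(t)$ and $\mu_i$ have
the same conditional distribution given $\cG_t$. Therefore
\[
\E\big[(1 - c_t)\, \one\{\tZ_i(t) \in B\}\big] = \E\big[(1 - c_t)\, \one\{Z_i \in B\}\big].
\]
Take expectations in \eqref{eq:split}, make this substitution and sum over $t$.
Since $Z_i$ does not depend on $t$, the claim follows from \eqref{eq:budgets}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
First, $\PP[a_t \ne i^*,\, \theta^*(t) = \mu^*] = 0$. Indeed, if this event occurs
with $a_t = i$, then replacing $\mu_i$ by $\theta_i(t)$ in $\mu$ produces a vector
with two maximal coordinates. For each fixed $i$, that vector has the distribution
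of $\mu$ by Lemma~\ref{lemm:post}, so such a tie has probability zero.

Exchanging $\mu$ and $\theta(t)$ preserves the event $\{a_t \ne i^*\}$ and
exchanges $\mu^*$ with $\theta^*(t)$. Lemma~\ref{lemm:post} thus gives
\begin{align*}
\PP[a_t \ne i^*] &= 2\, \PP\big[a_t \ne i^*,\; \theta^*(t) > \mu^*\big]\\
&= 2 \sum_{i=1}^K \PP\big[a_t = i,\; Z_i < 0,\; \tZ_i(t) > 0\big].
\end{align*}
Sum over $t$ and apply Lemma~\ref{lemm:compare} with $A = (-\infty, 0)$ and
$B = (0, \infty)$. This yields
\[
N_T(\TS) \le 2\, \E\bigg[\sum_{i \ne i^*} m_T^\pi(i)\bigg]
 + 2\, \E\big[T - m_T^\pi(i^*)\big] = 4\, N_T(\pi). \qedhere
\]
\end{proof}

\noindent\textbf{Remark:} \citet{wu2022} ask whether the cost of delay grows faster
with $K$ for Thompson sampling than for elimination algorithms. For the Bayesian
number of mistakes, Theorem~\ref{thm:multi} shows that no algorithm can be better
by a factor that grows with $K$. Delays do, however, raise the constant above the
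value 2 that \citet{sellke2026} establish for immediate feedback.

\begin{prop}\label{prop:three}
For every $C < 3$ there is a problem satisfying Assumptions 1 and 2, in which all
pulls have the same fixed delay, together with a policy $\pi$ and a horizon $T$
such that $N_T(\TS) > C\, N_T(\pi)$.
\end{prop}
\begin{proof}
The construction is in Appendix~\ref{app:three}. There, $\pi$ tests unlikely arms
while it waits for its first results, whereas TS pays separately for the waiting
and for the testing.
\end{proof}

\subsection{From mistakes to regret}\label{sec:regret}

A regret comparison needs some condition on the prior. Suppose that $T = 1$, that
$\mu_1 = 1/2$, and that $\mu_2$ is equally likely to be $0$ or
$1/2 + \varepsilon$. Pulling arm 1 has regret $\varepsilon/2$, while TS has regret
at least $1/8$. We show that standard priors do not behave this way when delays
are independent of rewards.
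\begin{itemize}
\item \textbf{Assumption 3:} Given $\mu$, all rewards are independent, and those
of arm $i$ have a common distribution determined by $\mu_i$. The feedback is
$O_i(x, \omega_i) = \{(n, r_{i,n}) : n \in J_i(x)\}$, for fixed sets
$J_i(x) \subseteq \{n : x_n > 0\}$ such that $J_i(y) \subseteq J_i(x)$ whenever
$y \le x$.
\end{itemize}
Assumption 3 implies Assumption 2. Under it, TS uses only the values of the
rewards received from each arm, and needs no knowledge of the maps $J_i$. Our
inequalities therefore also hold for \emph{random} maps $J_1, \ldots, J_K$ that
are independent of the means and rewards: we condition on the maps, apply the
inequality and average. The maps may be dependent across arms, and $\pi$ may be
told their realization in advance.

\begin{theo}\label{thm:bern}
Suppose that Assumption 3 holds, the rewards are Bernoulli, and the means are
independent and uniform on $[0,1]$. Then for every policy $\pi$ and horizon $T$,
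\[
R_T(\TS) \le 12e\,(K+1)\, R_T(\pi) \le 33\,(K+1)\, R_T(\pi).
\]
For each $K$, the factor cannot be replaced by any number smaller than $(K-1)/2$.
\end{theo}

The proof of Theorem~\ref{thm:multi} may charge a costly mistake of TS to a cheap
mistake of $\pi$, made when two arms are almost tied. To prevent this, we show
$\pi$ altered rewards that move the means away from a tie. For $h > 0$ and
$s \in \mathbb{R}$ define
\[
\Phi_i(s, h) = \sum_{t=1}^T \PP\big[a_t = i,\; Z_i + s < -h,\; \tZ_i(t) + s > h\big].
\]

\begin{lemm}\label{lemm:gap}
Under Assumptions 1 and 2, if each $\mu_i$ has a density, then
\[
N_T^{4h}(\TS) \le \sum_{i=1}^K \big(\Phi_i(3h, h) + \Phi_i(-h, h)\big).
\]
\end{lemm}
\begin{proof}
We split according to the value of $\theta^*(t)$:
\begin{multline*}
\PP[\Delta_{a_t} > 4h] \le \PP\big[\Delta_{a_t} > 4h,\; \theta^*(t) > \mu^* - 2h\big] \\
+ \PP\big[a_t \ne i^*,\; \theta^*(t) \le \mu^* - 2h\big].
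\end{multline*}
The first term equals $\sum_i \PP[a_t = i,\, Z_i < -4h,\, \tZ_i(t) > -2h]$. After
exchanging $\mu$ and $\theta(t)$, the second equals
$\sum_i \PP[a_t = i,\, Z_i < 0,\, \tZ_i(t) \ge 2h]$. The last inequality can be
made strict, because $\tZ_i(t)$ is distributed as $Z_i$ and so has no atoms.
Summing over $t$ proves the lemma.
\end{proof}

For a deterministic vector of means $\nu$, let
$Z_i(\nu) = \nu_i - \max_{j \ne i} \nu_j$, and let $n_i(\nu)$ be the expected
number of pulls of arm $i$ by $\pi$ when the means are $\nu$. For $\eta > 0$ put
\[
g_i^\eta(\nu) = n_i(\nu)\, \one\{Z_i(\nu) < -\eta\}
 + (T - n_i(\nu))\, \one\{Z_i(\nu) > \eta\} \in [0, T].
\]
The condition $Z_i < -\eta$ is the same as $\Delta_i > \eta$. The condition
$Z_i > \eta$ holds for at most one arm, and when it does, every other arm has gap
larger than $\eta$. Hence
\begin{equation}\label{eq:g}
\sum_{i=1}^K \E\big[g_i^\eta(\mu)\big] \le 2\, N_T^\eta(\pi).
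\end{equation}
Call a map $\psi(\nu) = (\psi_1(\nu_1), \ldots, \psi_K(\nu_K))$ a \emph{garbling}
if, for each $j$, some randomized transformation that does not depend on $\nu_j$
turns the reward distribution of arm $j$ with mean $\nu_j$ into the one with mean
$\psi_j(\nu_j)$.

\begin{lemm}\label{lemm:garble}
Under Assumptions 1 and 3, suppose that a garbling $\psi$ satisfies
$Z_i(\psi(\nu)) = \gamma\,(Z_i(\nu) + s)$ for all $\nu$, where $\gamma > 0$. Then
\[
\Phi_i(s, h) \le \E\big[g_i^{\gamma h}(\psi(\mu))\big].
\]
\end{lemm}
\begin{proof}
Let $\pi'$ be the policy that transforms each reward it receives, using
independent randomness for each, and runs $\pi$ on the results. The sets $J_j(x)$
do not depend on the rewards, so $\E[m_T^{\pi'}(i) \mid \mu] = n_i(\psi(\mu))$.
Apply Lemma~\ref{lemm:compare} to $\pi'$ with $A = (-\infty, -h-s)$ and
$B = (h-s, \infty)$. Then $Z_i \in A$ exactly when $Z_i(\psi(\mu)) < -\gamma h$,
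and $Z_i \in B$ exactly when $Z_i(\psi(\mu)) > \gamma h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
Let $\gamma = K/(K+1)$. Fix an arm $i$ and a shift $s$ with $|s| \le 1/K$. Set
$u_i = \max\{s, 0\}$, and $u_j = \max\{-s, 0\}$ for $j \ne i$. Keep each reward of
arm $j$ with probability $\gamma$, and otherwise replace it by an independent
$\mathrm{Bernoulli}(K u_j)$ variable. Since $(1-\gamma)K = \gamma$, this is a
garbling with
\[
\psi_j(\nu_j) = \gamma\,(\nu_j + u_j), \qquad Z_i(\psi(\nu)) = \gamma\,(Z_i(\nu) + s).
\]
The vector $\psi(\mu)$ is uniform on a cube of side $\gamma$ inside $[0,1]^K$, so
its density is at most $\gamma^{-K} \le e$. Lemma~\ref{lemm:garble} therefore gives
$\Phi_i(s,h) \le e\, \E[g_i^{\gamma h}(\mu)]$. Combining this with
Lemma~\ref{lemm:gap} and \eqref{eq:g}, we obtain
\begin{equation}\label{eq:scale}
N_T^{4h}(\TS) \le 4e\, N_T^{\gamma h}(\pi) \qquad \text{for } 0 < h \le \frac{1}{3K}.
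\end{equation}
For $\varepsilon \in (0,1]$ take $h = \varepsilon/(3K)$. Then $4h \le \varepsilon$
because $K \ge 2$, so $N_T^\varepsilon(\TS) \le N_T^{4h}(\TS)$. Consequently
\[
R_T(\TS) = \int_0^1 N_T^\varepsilon(\TS)\, d\varepsilon
\le 4e \int_0^1 N_T^{\varepsilon/(3K+3)}(\pi)\, d\varepsilon
\le 12e\,(K+1)\, R_T(\pi).
\]
The lower bound on the factor is proved in Appendix~\ref{app:lower}.
\end{proof}

The uniform prior need not be correct. At the price of a larger constant, which
can be exponential in $K$, the same algorithm competes with policies that know the
true distribution of the means, even if the means are dependent.

\begin{coro}\label{coro:wrong}
Suppose that Assumption 3 holds with Bernoulli rewards, and that $\mu$ has a joint
density $f$ on $[0,1]^K$. Suppose that $f \le \beta$ everywhere and that
$f \ge \alpha > 0$ on a cube $[u, u+w]^K \subseteq [0,1]^K$ with $w > 0$. Write
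$R_T^f$ for regret averaged over $f$. Then TS with $\mathrm{Beta}(1,1)$ priors
satisfies, for every $\pi$ and $T$,
\[
R_T^f(\TS) \le \frac{33\,(K+1)\,\beta}{\alpha\, w^{K+1}}\; R_T^f(\pi).
\]
\end{coro}
\begin{proof}
The proof is in Appendix~\ref{app:wrong}.
\end{proof}

For Gaussian priors, the dependence on the number of arms is logarithmic, at the
cost of a logarithm of the horizon.

\begin{theo}\label{thm:gauss}
Suppose that Assumption 3 holds, the means are i.i.d.\ Gaussian with positive
variance, and $r_{i,n} = \mu_i + \xi_{i,n}$. Here the noise is independent of
$\mu$ and has any known mean-zero distribution, which may depend on the arm. Then
for every policy $\pi$ and horizon $T$,
\[
R_T(\TS) \le 600 \log(KT)\, R_T(\pi).
\]
\end{theo}
\begin{proof}
The proof is in Appendix~\ref{app:gauss}.
\end{proof}

\section{Examples}\label{sec:examples}

We now check our assumptions for common delay models, including every model in the
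experiments of \citet{wu2022}. Table~\ref{tab} summarizes the results for any
number of independent arms.

\begin{table}[htb]
\centering
\begin{tabular}{|lcc|}
\hline
Delay type & TS needs a delay model? & Factor for mistakes\\
\hline
I.i.d., any distribution per arm & No & 4\\
Queue-based & No & 4\\
Reward-dependent & Yes & 4\\
Equal batches & No & 8\\
\hline
\end{tabular}
\caption{Upper bounds on $N_T(\TS)/\inf_\pi N_T(\pi)$.}
\label{tab}
\end{table}

\subsection{I.I.D.\ Delays}

Suppose that each pull of arm $i$ has an independent delay with distribution
$\mathcal{D}_i$ on $\{0,1,\ldots\} \cup \{\infty\}$, independent of means and
rewards. We may draw the delay $l_{i,n}$ of the $n$-th pull in advance and set
\[
J_i(x) = \{n : l_{i,n} < x_n\}.
\]
This set increases with $x$, so Assumption 3 holds conditionally on the delays,
and the upper bounds of Section~\ref{sec:theory} apply. Fixed, geometric, uniform,
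Pareto and packet-loss delays are special cases. Because we condition on the array
$(l_{i,n})$, the same conclusion holds for an arbitrary deterministic array.

\subsection{Non-i.i.d.\ Delays}

\textbf{Queue-based delays.} Suppose that pulls of arm $i$ join a first-in,
first-out queue, with service times $\sigma_{i,n}$ independent of means and
rewards. A reward is released once the pulls ahead of it have been served. If the
pulls occur in rounds $t_1 < t_2 < \cdots$, the $n$-th reward is released at time
$\max_{k \le n}\,(t_k + \sigma_{i,k} + \cdots + \sigma_{i,n-1})$, where the sum of
service times is empty for $k = n$. Hence
\[
J_i(x) = \{n : x_k > \sigma_{i,k} + \cdots + \sigma_{i,n-1} \text{ for all } k \le n\},
\]
which increases with $x$. Assumption 3 holds conditionally on the service times.
Their distribution is arbitrary, and the queues need not be stable.

\medskip\noindent
\textbf{Reward-dependent delays.} Let $\omega_i$ contain pairs
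$(r_{i,n}, l_{i,n})$ with any joint distribution, and suppose that each report
identifies the pull it came from. Then
\[
O_i(x, \omega_i) = \{(n, r_{i,n}, l_{i,n}) : l_{i,n} < x_n\}.
\]
For $y \le x$ we recover $O_i(y, \omega_i)$ by deleting the triples with
$l_{i,n} \ge y_n$. So Assumption 2 holds, and Theorems~\ref{thm:two}
and~\ref{thm:multi} apply. The joint distribution of rewards and delays may itself
be unknown and included in $\omega_i$. Delayed conversions \citep{vernade2017} are
the case in which a zero reward has infinite delay.

\citet{wu2022} observe that the Beta update on received rewards can perform badly
under reward-dependent delays, and they ask for a better variant.
Algorithm~\ref{algo} provides one. Its posterior treats each pending pull as a
censored observation, and this change is enough to come within a factor 4 of the
optimal number of mistakes.

\medskip\noindent
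\textbf{Batched feedback.} If rewards are released at the end of rounds
$B, 2B, \ldots$, then feedback depends on the calendar as well as on ages. A
reduction handles this case.

\begin{coro}\label{coro:batch}
Suppose that Assumption 1 holds, rewards are distributed as in Assumption 3, and
feedback arrives in batches of size $B$. Then $N_T(\TS) \le 8\, N_T(\pi)$ for
every $T$ and every policy $\pi$ with the same batched feedback.
\end{coro}
\begin{proof}
The proof is in Appendix~\ref{app:batch}.
\end{proof}

\subsection{Limits of the Assumptions}

Delays cannot depend arbitrarily on the calendar. Let $\mu_1 = 1/2$, let $\mu_2$
be equally likely to be 0 or 1, and let rewards equal means. Suppose that the
reward of round 1 arrives at once and all other rewards are lost. A policy that
starts with arm 2 can make just $1/2$ mistake in expectation. TS starts with arm 1
half of the time and then learns nothing, so it makes at least $T/4$.

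Independence across arms is also needed for Theorem~\ref{thm:multi}. Suppose that
arms 1 and 2 are equally likely to be best and never report. Suppose that arm 3 is
never best, but that one pull of it immediately reveals which arm is. Then one
mistake suffices, whereas TS never pulls arm 3 and makes $T/2$.

\section{Discussion}

For independent arms, knowing the delays and planning optimally around them can
reduce the expected number of mistakes of Thompson sampling by at most a factor of
4. For the Beta-Bernoulli algorithm with a fixed number of arms, the possible gain
in Bayesian regret is likewise at most a constant factor. The proofs never
estimate how long feedback takes. They use only that Thompson sampling keeps up,
arm by arm, with a slowed-down copy of any competitor, and this is why no
condition on the tails of the delays is needed.

Several questions remain. We have placed the best constant in
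Theorem~\ref{thm:multi} between 3 and 4 but have not determined it. Our lower
bound for Theorem~\ref{thm:bern} uses arm-dependent delays, and a smaller factor
may hold when all arms share one delay distribution. We do not know whether the
$\log T$ in Theorem~\ref{thm:gauss} is needed. Finally, it would be valuable to
have a comparison of similar generality for a fixed vector of means.

\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2012)]{agrawal2012}
S.~Agrawal and N.~Goyal.
Analysis of Thompson sampling for the multi-armed bandit problem.
In \emph{Conference on Learning Theory}, 2012.

\bibitem[Blackwell(1953)]{blackwell1953}
D.~Blackwell.
Equivalent comparisons of experiments.
\emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.

\bibitem[Chapelle and Li(2011)]{chapelle2011}
O.~Chapelle and L.~Li.
An empirical evaluation of Thompson sampling.
In \emph{Advances in Neural Information Processing Systems}, 2011.

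\bibitem[Guha and Munagala(2014)]{guha2014}
S.~Guha and K.~Munagala.
Stochastic regret minimization via Thompson sampling.
In \emph{Conference on Learning Theory}, pages 317--338, 2014.

\bibitem[Guha et~al.(2010)]{gmp2010}
S.~Guha, K.~Munagala, and M.~P\'al.
Multiarmed bandit problems with delayed feedback.
arXiv:1011.1161, 2010.

\bibitem[Han(2026)]{han2026}
Z.~Han.
Regret without optimal-arm feedback under reward-dependent delays.
arXiv:2611.11494, 2026.

\bibitem[Joulani et~al.(2013)]{joulani2013}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
Online learning under delayed feedback.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Kalkanli and \"Ozg\"ur(2021)]{kalkanli2021}
C.~Kalkanli and A.~\"Ozg\"ur.
Asymptotic performance of Thompson sampling in the batched multi-armed bandits.
arXiv:2110.00158, 2021.

\bibitem[Lancewicki et~al.(2021)]{lancewicki2021}
T.~Lancewicki, S.~Segal, T.~Koren, and Y.~Mansour.
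Stochastic multi-armed bandits with unrestricted delay distributions.
In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Manegueu et~al.(2020)]{manegueu2020}
A.~G. Manegueu, C.~Vernade, A.~Carpentier, and M.~Valko.
Stochastic bandits with arm-dependent delays.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Russo and Van~Roy(2014)]{russo2014}
D.~Russo and B.~Van~Roy.
Learning to optimize via posterior sampling.
\emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem[Schlisselberg et~al.(2025)]{schlisselberg2025}
O.~Schlisselberg, T.~Lancewicki, P.~Auer, and Y.~Mansour.
Improved best-of-both-worlds regret for bandits with delayed feedback.
arXiv:2505.24193, 2025.

\bibitem[Schlisselberg et~al.(2026)]{schlisselberg2026}
O.~Schlisselberg, M.~Zhang, and Y.~Mansour.
Near-optimal stochastic linear bandits with delay.
arXiv:2606.16656, 2026.

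\bibitem[Sellke and Valiant(2026)]{sellke2026}
M.~Sellke and G.~Valiant.
Thompson sampling is 2-competitive for mistakes.
arXiv:2607.12389, 2026.

\bibitem[Thompson(1933)]{thompson1933}
W.~R. Thompson.
On the likelihood that one unknown probability exceeds another in view of the
evidence of two samples.
\emph{Biometrika}, 25:285--294, 1933.

\bibitem[Vernade et~al.(2017)]{vernade2017}
C.~Vernade, O.~Capp\'e, and V.~Perchet.
Stochastic bandit models for delayed conversions.
In \emph{Conference on Uncertainty in Artificial Intelligence}, 2017.

\bibitem[Wu and Wager(2022)]{wu2022}
H.~Wu and S.~Wager.
Thompson sampling with unrestricted delays.
arXiv:2202.12431, 2022.

\bibitem[Zhang et~al.(2025)]{zhang2025}
K.~W. Zhang, T.~Baldwin-McDonald, K.~Ciosek, L.~Maystre, and D.~Russo.
Impatient bandits: Optimizing for the long-term without delay.
arXiv:2501.07761, 2025.

\end{thebibliography}

\newpage
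\appendix

\section{Proof of Lemma~\ref{lemm:post}}\label{app:post}
\begin{proof}
Fix a sequence of $t-1$ actions. Let $x_1, \ldots, x_K$ be the age vectors it
produces in round $t$, and put $Y_i = O_i(x_i, \omega_i)$. By Assumption 2, the
$Y_i$ determine all earlier feedback along this sequence. The event $E$ that TS
follows the sequence is therefore determined by $Y_1, \ldots, Y_K$ and the seeds
used by TS before round $t$. Those seeds are independent of $(\rho, \omega)$. So on
$E$, the conditional distribution of $(\rho, \omega)$ given $\cH_t$ equals its
conditional distribution given $Y_1, \ldots, Y_K$.

Each $Y_i$ is a function of $\omega_i$ alone. By Assumption 1, this conditional
distribution is thus the product of the distribution of $\rho$ and the
distributions of $\omega_i$ given $Y_i$. In particular $\mu_i$ has conditional
distribution $Q_i(\cdot \mid x_i, Y_i)$, and TS draws $\theta_i(t)$ from this
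distribution with a fresh seed. The finitely many events $E$ partition the sample
space, which completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}
\begin{proof}
Fix $n \ge 2$, and let $d = n^2$ and $\varepsilon = n^{-3}$. There are $n$
\emph{ordinary} arms, with means uniform on $[1/3, 2/3]$. There are also $d$
\emph{long shots}. The mean of a long shot is 0 with probability $1 - \varepsilon$
and is otherwise uniform on $(2/3, 1]$. The means are independent, rewards equal
means, and all delays equal $d$. Thus a pull made in round $s$ can be used from
round $s + d + 1$. Let $E$ be the event that all long shots have mean 0, or
equivalently that $i^*$ is ordinary. Then $\PP[E] \ge 1 - d\varepsilon = 1 - 1/n$.

Let $\pi$ pull each ordinary arm once, then each long shot once, and thereafter
the arm with the largest reward received. It knows all ordinary means from round
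$n + d + 1$, and all means from round $n + 2d + 1$. In the $d$ rounds between
these times it makes no mistake on $E$. So for every $T$,
\[
N_T(\pi) \le n + d + d/n = n^2 + 2n.
\]

For TS we count three disjoint kinds of mistakes.
\begin{enumerate}
\item \emph{Both $a_t$ and $i^*$ are ordinary, and they differ.} In the first $d$
rounds there is no feedback, so $\theta(t)$ and $\mu$ are independent draws from
the prior. For $T \ge d$, the expected count is at least
$d\, \PP[E]^2 (1 - 1/n)$.
\item \emph{The arm $a_t$ is a long shot and $i^*$ is ordinary.} On $E$, the
posterior of each long shot is either its prior or a point mass at 0. A long shot
that has not yet been pulled is therefore chosen with conditional probability at
least $\varepsilon (1-\varepsilon)^{d-1}$ in every round. So almost surely on $E$,
every long shot is eventually pulled. By monotone convergence, the expected count
has a limit of at least $d\, \PP[E]$ as $T \to \infty$.
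\item \emph{The arm $a_t$ is ordinary and $i^*$ is a long shot.} By
Lemma~\ref{lemm:post}, the expected count is the same as for the second kind.
\end{enumerate}
It follows that
\[
\liminf_{T \to \infty} \frac{N_T(\TS)}{N_T(\pi)}
\ge \frac{(1 - 1/n)^3 + 2\,(1 - 1/n)}{1 + 2/n},
\]
and the right side tends to 3 as $n \to \infty$.
\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:bern}}\label{app:lower}
\begin{proof}
Let arm $K$ never report, and let the other arms report at once. Let $\pi$ pull
each of the first $K-1$ arms $\lfloor \sqrt{T} \rfloor$ times and then commit to
the one with the largest sample mean. By the law of large numbers and bounded
convergence,
\[
\frac{R_T(\pi)}{T} \to \E\Big[\max_{j \le K} \mu_j\Big] - \E\Big[\max_{j < K} \mu_j\Big]
= \frac{K}{K+1} - \frac{K-1}{K} = \frac{1}{K(K+1)}.
\]
Since $\E[\mu^*] = \E[\theta^*(t)]$, the regret of TS in round $t$ is
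\[
\sum_{i=1}^K \E\big[(\theta_i(t) - \mu_i)\, \one\{a_t = i\}\big].
\]
Condition the $i$-th term on $\cH_t$ and $(\theta_j(t))_{j \ne i}$. By
Lemma~\ref{lemm:post}, it becomes the covariance of $\theta_i(t)$ with a
nondecreasing function of $\theta_i(t)$, and so it is nonnegative. For $i = K$, we
use that $\theta(t)$ is unconditionally uniform on $[0,1]^K$ and that $\mu_K$ is
independent of $a_t$. This term equals
\[
\frac{1}{K} \cdot \frac{K}{K+1} - \frac{1}{K} \cdot \frac12 = \frac{K-1}{2K(K+1)}.
\]
Hence $\liminf_{T \to \infty} R_T(\TS)/R_T(\pi) \ge (K-1)/2$.
\end{proof}

\section{Proof of Corollary~\ref{coro:wrong}}\label{app:wrong}
\begin{proof}
Write $R_T(\pi \mid \nu)$ for the expected regret when the means are $\nu$, and
$R_T$ for its average over the uniform distribution on $[0,1]^K$. If $w = 1$, let
$\pi' = \pi$. Otherwise, let $\pi'$ run $\pi$ on altered rewards: each reward is
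kept with probability $w$, and is otherwise replaced by an independent
$\mathrm{Bernoulli}(u/(1-w))$ variable. This turns each mean $\nu_j$ into
$u + w \nu_j$, which multiplies every gap by $w$. Therefore
$R_T(\pi' \mid \nu) = R_T(\pi \mid u\one + w\nu)/w$, and a change of variables
gives
\[
R_T(\pi') = \frac{1}{w^{K+1}} \int_{[u, u+w]^K} R_T(\pi \mid \nu)\, d\nu
\le \frac{R_T^f(\pi)}{\alpha\, w^{K+1}}.
\]
Finally, $R_T^f(\TS) \le \beta R_T(\TS) \le 33\,(K+1)\,\beta\, R_T(\pi')$ by
Theorem~\ref{thm:bern}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
\begin{proof}
After an affine change of the rewards, we may assume that the means are standard
Gaussian. Let $\lambda = \sqrt{8 \log (KT)}$, so that $\lambda \ge 2$ and
$KT e^{-\lambda^2/8} = 1$.

Fix an arm $i$ and a shift $s$ with $|s| \le 1/\lambda$. Adding $s$ to the rewards
of arm $i$ is a garbling $\psi$ with $Z_i(\psi(\nu)) = Z_i(\nu) + s$. The density
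of $\psi(\mu)$ relative to that of $\mu$, at the point $\nu$, is
$\exp(s\nu_i - s^2/2)$. This is at most $e$ when $|\nu_i| \le \lambda$. Since
$|s| \le \lambda/2$, we also have
\[
\PP\big[|\mu_i + s| > \lambda\big] \le \PP\big[|\mu_i| > \lambda/2\big] \le 2e^{-\lambda^2/8}.
\]
As $0 \le g_i^h \le T$, Lemma~\ref{lemm:garble} gives
$\Phi_i(s,h) \le e\, \E[g_i^h(\mu)] + 2/K$. By Lemma~\ref{lemm:gap} and
\eqref{eq:g},
\[
N_T^{4h}(\TS) \le 4e\, N_T^h(\pi) + 4 \qquad \text{for } 0 < h \le \frac{1}{3\lambda}.
\]
For $\varepsilon \in (0, 2\lambda]$ take $h = \varepsilon/(6\lambda^2)$. This value
is in the allowed range and satisfies $4h \le \varepsilon$. Thus
\[
\int_0^{2\lambda} N_T^\varepsilon(\TS)\, d\varepsilon \le 24 e \lambda^2 R_T(\pi) + 8\lambda .
\]
A gap larger than $\varepsilon$ requires $\max_j |\mu_j| > \varepsilon/2$, so
$N_T^\varepsilon(\TS) \le 2KT e^{-\varepsilon^2/8}$. Hence
\[
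\int_{2\lambda}^\infty N_T^\varepsilon(\TS)\, d\varepsilon
\le \frac{4KT}{\lambda}\, e^{-\lambda^2/2} \le \lambda .
\]
The first action of $\pi$ is independent of $\mu$, so
$R_T(\pi) \ge \E[\mu^*] \ge \E[\max\{\mu_1, \mu_2\}] > 1/2$. Together with
$\lambda \ge 2$, this gives $9\lambda \le 9\lambda^2 R_T(\pi)$. Adding the two
integrals, we conclude that
\[
R_T(\TS) \le (24e + 9)\, \lambda^2 R_T(\pi) \le 600 \log(KT)\, R_T(\pi). \qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{coro:batch}}\label{app:batch}
\begin{proof}
Consider the fixed-delay model with $J_i(x) = \{n : x_n \ge B\}$, and let $O_i$ be
its feedback functions. In this model, let $\pi'$ play each batch of $\pi$ twice
in a row, and pass to $\pi$ only the rewards of the first copy. Those rewards have
all arrived by the end of the second copy, so $\pi'$ is a valid policy. The
rewards of each arm are i.i.d.\ given $\mu$, so the simulated run of $\pi$ has the
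correct distribution given $\mu$. In $T$ rounds, $\pi'$ uses only actions from the
first $T$ rounds of this run, each at most twice. Hence
$N_T(\pi') \le 2 N_T(\pi)$.

Now run $\pi'$ in the fixed-delay model and TS in the batched model, on the same
$\omega$, and let $\cH_t$ be the batched history of TS. For a fixed action
sequence, the batched feedback from arm $i$ is a function of $\omega_i$ that
determines all earlier feedback from that arm. So the proof of
Lemma~\ref{lemm:post} applies without change. A pull of age at least $B$ belongs
to a completed batch, so $O_i(x_i(t), \omega_i)$ is $\cH_t$-measurable. The proof
of Lemma~\ref{lemm:clock} needs only this fact, and that the $\cH_t$ increase and
contain the past actions of TS. Lemma~\ref{lemm:compare} and
Theorem~\ref{thm:multi} then follow from these two lemmas as before, and give
$N_T(\TS) \le 4 N_T(\pi') \le 8 N_T(\pi)$.
\end{proof}

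\end{document}
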